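# Truthful, Sybilproof Wagering Can Be Asymptotically Efficient Exactly for Binary Questions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when an anonymous, self-financed wagering mechanism can be truthful and sybilproof and still realize almost all the gains from betting in a large group. Players are risk neutral, their wagers are fixed, and their beliefs lie in a convex set of full-support distributions over finitely many outcomes. Sybilproofness concerns accounts with identical reports, and efficiency is required in the limit of many players with unit wagers and distinct reports. We prove that such a mechanism exists if and only if the beliefs differ only on the probability of one event. In that case, a variant of parimutuel betting is also individually rational and exactly budget-balanced, and wastes no more than the money wagered on a single report. In every other case, a constant fraction of the pot is wasted in the worst case, however large the group.

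**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Wagering mechanisms, parimutuel betting, sybilproofness, Pareto efficiency

## 1. INTRODUCTION

Suppose that several people disagree about an uncertain outcome, and that each will back her opinion with a fixed sum. We would like to learn their beliefs without paying for them, while letting them make the bets they came to make.

Lambert et al. [10, 11] achieve the first goal with weighted-score mechanisms, which are truthful, budget-balanced and sybilproof. They prove that no other anonymous mechanism with smooth payouts combines these properties with a further axiom, normality. They also point out a drawback: players typically risk only part of their wager, and can never more than double it. Their variant with higher returns is not truthful.

Later work has pursued the second goal. Freeman, Pennock and Vaughan [7] show that exact Pareto optimality is incompatible with truthfulness, individual rationality and the absence of subsidy. Their double clinching auction has the last three properties, and its efficiency is assessed by simulation. The parimutuel consensus of Eisenberg and Gale [5], axiomatized by Freeman and Pennock [6], is efficient and sybilproof, but truthful only in the limit. The lottery mechanism of Chen, Liu and Wang [2] puts whole wagers at risk, but keeps the expected payouts of weighted-score wagering. Through the equivalence between wagering and fair division [8], the truthful mechanisms of Cole, Gkatzelis and Goel [3] approach the consensus when wagers are equal and prices are not too small. However, they discard part of the pot and may leave a player with an expected loss. For auctions, Pan et al. [14] show that a different notion of sybilproofness singles out the second-price rule.

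This leaves the question of whether low stakes are an unavoidable cost of truthful, sybilproof, self-financed wagering, even in a large group. We answer it for every convex set of full-support beliefs on a finite outcome space, in the model of Section 2.

In Sections 3 and 4 we show that for a binary question they are not. It suffices to compute the consensus odds, refund the players whose report equals those odds, and match the others at those odds. This mechanism is truthful, sybilproof, individually rational and exactly budget-balanced for any number of players. With $n$ equal wagers and distinct reports it wastes at most $1/n$ of the pot. A small perturbation makes it strictly truthful.

In Section 5 we show that its limit is forced. On random markets spread over a segment of beliefs, every anonymous, truthful, sybilproof, subsidy-free and asymptotically efficient mechanism converges to the consensus expected payouts. This remains true for a player who holds a constant share of the pot. No smoothness, continuity or normality is assumed.

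In Section 6 we deduce the main theorem: such mechanisms exist *only* for binary questions. Already with three outcomes, and beliefs in a one-parameter family, a constant fraction of the pot can be unavoidably lost.

## 2. PRELIMINARIES

### 2.1 Model

Let $\Omega$ be a set of $k\ge2$ outcomes. A *domain* $\mathcal D$ is a nonempty convex set of full-support probability vectors on $\Omega$. Each of finitely many players reports a belief $v_i\in\mathcal D$ and wagers $m_i>0$. A zero wager is the same as absence. We write $M=\sum_i m_i$ for the pot.

A *wagering mechanism* assigns to each player a payout vector $\Pi_i=m_ix_i$, with $x_i\in\mathbb R_+^\Omega$, as a function of all reports and wagers. As in [10], players are risk neutral, and their beliefs and wagers are fixed in advance. A truthful player expects $u_i=v_i\cdot x_i$ per dollar wagered.

*Definition 1.* A domain is *binary* if there is an event $A$, with $\emptyset\ne A\ne\Omega$, such that all its beliefs have the same conditional distribution $v^1$ given $A$ and the same conditional distribution $v^0$ given its complement.

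A belief in a binary domain is determined by $r=v(A)$. Every domain on two outcomes is binary.

### 2.2 Parimutuel Consensus

A *price vector* is a full-support probability vector $p$, where $p_\omega$ is the price of a security paying one dollar in outcome $\omega$. At these prices the best expected return on a dollar is

$$W_p(v)=\max_\omega \frac{v_\omega}{p_\omega}\ \ge 1 .$$

Consensus prices clear the market when everybody spends her wager optimally. The next lemma is a form of the theory of Eisenberg and Gale [5]. We include a proof of the parts we use.

**LEMMA 1.** *Let $\rho$ be a distribution over probability vectors under which each outcome has positive mean probability.*

*(a) The function $\Phi_\rho(p)=\int\log W_p\,d\rho$ has a unique minimizer $p(\rho)$ among price vectors, and $p(\rho)$ is continuous under weak convergence of $\rho$.*

*(b) Let $p$ be a price vector. Suppose there is a random pair $(v,x)$ with $v\sim\rho$, $x\ge0$, $E[x]\le\mathbf 1$, and $v\cdot x=W_p(v)$ almost surely. Then $p=p(\rho)$.*

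PROOF. (a) Uniform prices give $\Phi_\rho\le\log k$, while $\Phi_\rho(p)\ge\int\log\max(1,v_\omega/p_\omega)\,d\rho$ for each $\omega$. The minimization can thus be confined to a compact set of price vectors, locally uniformly in $\rho$. On that set $\Phi$ is jointly continuous, so existence follows, and continuity will follow from uniqueness.

If $p\ne q$ were both minimizers, put $g_\omega=\sqrt{p_\omega q_\omega}$ and $\sigma=\sum_\omega g_\omega<1$. Then $W_{g/\sigma}\le\sigma\sqrt{W_pW_q}$, so $g/\sigma$ would do strictly better.

(b) For any price vector $q$ we have $W_p(v)=v\cdot x\le W_q(v)\,(q\cdot x)$. Hence $\Phi_\rho(p)-\Phi_\rho(q)\le E[\log (q\cdot x)]\le0$ by Jensen's inequality. □

A player's *consensus return* is $W_{p(\rho)}(v_i)$, where $\rho$ is the wager-weighted distribution of beliefs.

### 2.3 Waste

We measure inefficiency by the share of the pot that could be removed without hurting anyone. This is one minus Debreu's coefficient of resource utilization [4].

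*Definition 2.* The *waste* of payouts $(m_ix_i)$ is the largest $\epsilon$ for which there are vectors $y_i\ge0$ with $v_i\cdot y_i\ge u_i$ for all $i$ and $\sum_im_iy_i\le(1-\epsilon)M\mathbf 1$.

As beliefs have full support, a surplus in one outcome can be exchanged for a surplus in all outcomes. Payouts financed by the pot therefore have zero waste exactly when they are Pareto optimal.

**LEMMA 2.** *With $p$ ranging over all probability vectors,*

$$1-\mathrm{waste}=\max_p\ \sum_i\frac{m_i}{M}\,u_i\min_\omega\frac{p_\omega}{v_{i\omega}}. \tag{1}$$

PROOF. The left side is $\min_y\max_p\sum_i(m_i/M)\,p\cdot y_i$, subject to $y_i\ge0$ and $v_i\cdot y_i\ge u_i$. Linear programming duality lets us exchange the two operations. For fixed $p$, the cheapest choice of $y_i$ costs $u_i\min_\omega p_\omega/v_{i\omega}$. □

For a price vector $p$, the minimum in (1) equals $1/W_p(v_i)$.

## 3. THE REDUCED PARIMUTUEL MECHANISM

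Fix an event $A$ with $\emptyset\neq A\neq\Omega$, and let $r_i=v_i(A)\in(0,1)$. Let $G(z)$ and $\bar G(z)$ be the shares of the pot wagered on reports $r_i>z$ and $r_i\ge z$. There is exactly one $\pi$ with

$$G(\pi)\le\pi\le\bar G(\pi). \tag{2}$$

Indeed, $\min\{z:G(z)\le z\}$ is a solution and lies in $(0,1)$. Two solutions $\pi<\pi'$ would give $\pi'\le\bar G(\pi')\le G(\pi)\le\pi$.

Call a player a *buyer* if $r_i>\pi$, a *seller* if $r_i<\pi$, and *marginal* if $r_i=\pi$. Let $B$, $S$ and $\tau$ be the shares of the pot wagered by these three groups.

*Definition 3.* The *reduced parimutuel mechanism* sets $V=\min\{B/\pi,\ S/(1-\pi)\}$ and pays, per dollar wagered,

$$x_i=\begin{cases}1+\dfrac VB(\mathbb 1_A-\pi)&\text{to a buyer,}\\[2mm] 1&\text{to a marginal player,}\\[1mm] 1-\dfrac VS(\mathbb 1_A-\pi)&\text{to a seller.}\end{cases}$$

The choice of $V$ makes all payouts nonnegative. Buyers risk $V\pi M$ in total and sellers risk $V(1-\pi)M$, so $V$ is the share of the pot at stake. Table 1 gives an example.

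**Table 1: Payouts in a market with $\pi=0.25$ and $V=0.8$.**

| Report | Wager | Payout if $A$ occurs | Payout otherwise |
|---|---|---|---|
| 0.90 | 10 | 40 | 0 |
| 0.60 | 10 | 40 | 0 |
| 0.25 | 10 | 10 | 10 |
| 0.20 | 28 | 4 | 36 |
| 0.10 | 42 | 6 | 54 |

On a binary domain, $\pi v^1+(1-\pi)v^0$ is the consensus price vector. By (2), the market clears when the marginal players spend $(\pi-B)M$ on $A$ and the rest of their money against it.

When reports range over all of $(0,1)$, returns are unbounded. If $n$ players wager a dollar each, one reports more than $1/n$, and the others report less, then the first collects the whole pot when $A$ occurs.

The ingredients of the mechanism have precedents. Removing the trader who sets the price is McAfee's trade reduction [12], which Segal-Halevi, Hassidim and Aumann [15] combine with a single price to balance a double auction exactly. The price (2) is a weighted generalized median in the sense of Moulin [13]. Here the players have arbitrary sizes, and each may choose her side of the market.

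## 4. MECHANISM PROPERTIES

### 4.1 Desirable Properties

The first five properties come from [10], where "truthful" means what we call strictly truthful.

**BUDGET-BALANCE** The payouts always satisfy $\sum_i\Pi_i=M\mathbf 1$. A mechanism is *subsidy-free* if they always satisfy $\sum_i\Pi_i\le M\mathbf 1$.

**ANONYMITY** Renaming the players permutes their payouts accordingly.

**TRUTHFULNESS** Whatever the wagers and the other reports, a player maximizes her expected payout by reporting her belief. Truthfulness is *strict* if this is her only best report whenever another player participates.

**SYBILPROOFNESS** Suppose a set of accounts with a common report redistribute their wagers among themselves, possibly opening or closing accounts. Then their total payout, and the payout of every other player, is unchanged in every outcome.

**INDIVIDUAL RATIONALITY** A truthful player always has $u_i\ge1$.

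A sybilproof mechanism cannot distinguish a crowd with a common report from a single player. We therefore regard a market as large when it contains many different reports.

**ASYMPTOTIC EFFICIENCY** Let $\Lambda_n$ be the supremum of the waste over all profiles of $n$ players with unit wagers and pairwise distinct reports. A mechanism is *asymptotically efficient* if $\Lambda_n\to0$.

### 4.2 Attributes of the reduced parimutuel mechanism

**THEOREM 1.** *On a binary domain with event $A$, the reduced parimutuel mechanism is budget-balanced, anonymous, sybilproof, truthful and individually rational. Moreover, for all reports and wagers:*

1. *every player obtains at least a fraction $V\ge1-\tau/\min(\pi,1-\pi)$ of her consensus expected profit;*
2. *the waste is at most $\tau$.*

*In particular, $\Lambda_n\le1/n$.*

PROOF. We take the properties in turn.

**Budget-balance, anonymity and sybilproofness.** The buyers' total profit is $MV(\mathbb 1_A-\pi)$, and the sellers' is its opposite. A player's per-dollar payout depends only on her report and on the total wagered on each report.

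**Truthfulness and individual rationality.** Fix all wagers and the reports of the other players, and let the report of player $i$ range over $(0,1)$. The values $G(z)$ and $\bar G(z)$ depend on $r_i$ only through the sign of $r_i-z$. So if some report makes her a buyer at price $\pi^+$, then every report above $\pi^+$ gives the same solution of (2), and the same $B$, $S$ and $V$.

Applying this to the smaller of two reports that make her a buyer shows that both lead to the same price. The reports that make her a buyer, if there are any, thus form an interval $(\pi^+,1)$, and all yield one profit $c^+(\mathbb 1_A-\pi^+)$ with $c^+\ge0$. Symmetrically, the reports that make her a seller, if any, form an interval $(0,\pi^-)$ and yield one profit $c^-(\pi^--\mathbb 1_A)$ with $c^-\ge0$. The two intervals are disjoint, and all other reports yield zero.

Under belief $r$, buying is worth $c^+(r-\pi^+)$ and selling is worth $c^-(\pi^--r)$. Each is nonnegative when $r$ lies in the corresponding interval and nonpositive otherwise. The truthful report therefore selects a best option, and its value is nonnegative.

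**Individual profits.** By (2),

$$\pi-\tau\le B\le\pi,\qquad 1-\pi-\tau\le S\le1-\pi,$$

which gives the bound on $V$. A buyer's consensus return is $W_i=r_i/\pi$, and

$$u_i-1=\frac{V\pi}{B}(W_i-1)\ge V(W_i-1).$$

Sellers are symmetric, and marginal players have $u_i=W_i=1$.

**Waste.** Evaluating (1) at the consensus prices bounds the waste by $\sum_i(m_i/M)(1-u_i/W_i)$. For a buyer,

$$1-\frac{u_i}{W_i}=\Big(1-\frac{V\pi}{B}\Big)\Big(1-\frac{\pi}{r_i}\Big)\le\Big(1-\frac{V\pi}{B}\Big)(1-\pi).$$

Buyers therefore contribute at most $(B-V\pi)(1-\pi)$, and sellers at most $(S-V(1-\pi))\pi$. One of these terms is zero by the definition of $V$. The other is at most $(1-V)\pi(1-\pi)\le\tau$. □

Every profit is a multiple of $\mathbb 1_A-\pi$, so the mechanism also avoids the riskless gains that Chen et al. [1] found in weighted-score wagering. If strict incentives matter more, we may mix the two mechanisms.

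**COROLLARY 1.** *On a binary domain there is a budget-balanced, anonymous, sybilproof, individually rational and strictly truthful mechanism whose waste is always at most $\tau+1/(M+1)$.*

PROOF. Let $s(r)=1-(\mathbb 1_A-r)^2$. By Theorem 1 of [10], the per-dollar payouts $1+s(r_i)-\sum_jm_js(r_j)/M$ have the five listed properties. Give them weight $\epsilon=1/(M+1)$, and give the payouts of Definition 3 weight $1-\epsilon$. Neither a misreport nor a transfer of wagers changes $M$, so the mixture has all five properties. At the consensus prices the sum in (1) is at least $(1-\epsilon)(1-\tau)$. □

## 5. UNIQUENESS OF THE PARIMUTUEL LIMIT

Call a mechanism *robust* if it is subsidy-free, anonymous, truthful and sybilproof. We first study robust mechanisms at arbitrary profiles. We then add random reports, then efficiency, and finally a large player.

The domain in this section is arbitrary. Fix distinct $a,b\in\mathcal D$, and identify $z\in[0,1]$ with the belief $v(z)=(1-z)a+zb$. Let $L$ be the reciprocal of the smallest coordinate of $a$ and $b$. The constants below do not depend on the mechanism, and limits in $n$ may be taken along any subsequence.

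### 5.1 Truthful and sybilproof mechanisms

**LEMMA 3.** *In an anonymous and sybilproof mechanism, $x_i=x(v_i,\mu)$ depends only on the player's report and on the measure $\mu=\sum_jm_j\delta_{v_j}$.*

PROOF. Fix $\mu$ and one of its atoms $v$. A player who reports $v$ and wagers $m$ is unaffected by how the others divide their wagers among accounts. By anonymity, her payout is thus a function $g(m)$ of $m$ alone. Sybilproofness gives $g(m+m')=g(m)+g(m')$ whenever $m+m'\le\mu(\{v\})$. A nonnegative additive function on an interval starting at zero is linear. □

We now call $\mu$ the profile. For an atom $z$ of $\mu$ on the segment, write

$$u(z,\mu)=v(z)\cdot x(z,\mu),\qquad s(z,\mu)=(b-a)\cdot x(z,\mu).$$

**LEMMA 4.** *Every robust mechanism has the following properties.*

*(a) For any profile $\nu$ of other players and any wager $m$, the function $z\mapsto u(z,\nu+m\delta_z)$ is convex, with subgradient $s(z,\nu+m\delta_z)$ at $z$.*

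*(b) Suppose a group of players report in an interval $I\subseteq[0,1]$ of length $\eta$. If all their reports are replaced by one point of $I$, then the value of $u$ for each member changes by a factor between $e^{-3L\eta}$ and $e^{3L\eta}$.*

*(c) There is a constant $C$ such that, at every profile supported on the segment, $\mathbf 1\cdot x\le C$, $|s|\le C$, and $u(\cdot,\mu)$ is $C$-Lipschitz on the atoms of $\mu$.*

PROOF. (a) Denote the function by $f$. Truthfulness gives

$$f(z')\ge v(z')\cdot x(z,\nu+m\delta_z)=f(z)+(z'-z)\,s(z,\nu+m\delta_z). \tag{3}$$

(b) Each $\log v_\omega(z)$ is $L$-Lipschitz. So (3) also gives $f(z')\ge e^{-L|z'-z|}f(z)$, and likewise with $z$ and $z'$ exchanged.

Move the chosen member to the highest report in the group. By Lemma 3, she can merge with the members who are there without changing her per-dollar payout. Move the merged player to the next report in the group, merge again, and continue down to the lowest. Finally, move her to the chosen point. Every move is a change of report by one player, and the total distance is at most $3\eta$.

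(c) Applying (b) to the players at two atoms $z,z'$ gives $u(z',\mu)\ge e^{-6L|z'-z|}u(z,\mu)$. Without subsidy, $\sum_im_iu_i\le\sum_im_i\mathbf 1\cdot x_i\le kM$. Some atom therefore has $u\le k$, and all atoms have $u\le ke^{6L}$. The Lipschitz bound follows, and $|s|\le\mathbf 1\cdot x\le Lu$. □

### 5.2 Adding random reports

Lemma 4(a) describes the effect of changing a player's own report. We need instead to compare different players at the *same* profile. We can do so for typical profiles.

*Definition 4.* A *random market* consists, for each $n$, of $n$ players with unit wagers. Their reports $z_1,\dots,z_n$ are drawn independently from densities on $[0,1]$ bounded by a constant $D$, and rounded down to a grid of mesh $o(n^{-2})$. The average of their $n$ distributions converges weakly to a distribution $\rho$ whose density is at least some $d>0$.

Rounding makes the sample space finite, so no measurability assumption on the mechanism is needed. The reports are distinct with probability tending to one. Write $\mu_n=\sum_i\delta_{z_i}$. By Chebyshev's inequality and the continuity of the limit, the distribution function of $\mu_n/n$ converges uniformly, in probability, to that of $\rho$. The density of $\rho$ is at most $D$.

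Define

$$e_{ij}=u(z_j,\mu_n)-u(z_i,\mu_n)-(z_j-z_i)\,s(z_i,\mu_n).$$

This is the amount by which player $j$ prefers her own per-dollar payout to that of player $i$. Let

$$\mathcal E_n(h)=\frac1{n^2}\sum_{i\ne j}|e_{ij}|\,\mathbb 1_{|z_i-z_j|<h}.$$

**LEMMA 5.** *For a robust mechanism on a random market, and every $h>0$,*
$$\limsup_nE[\mathcal E_n(h)]\le24CD^2h^3.$$

PROOF. Consider moving player $i$ alone, or players $i$ and $j$ together:

$$f_i(z)=u(z,\mu_n-\delta_{z_i}+\delta_z),\qquad g_{ij}(z)=u(z,\mu_n-\delta_{z_i}-\delta_{z_j}+2\delta_z).$$

These functions are convex. Denote by $f_i'$ and $g_{ij}'$ the subgradients of Lemma 4(a), which are nondecreasing with values in $[-C,C]$. Note that $f_i$ and $f_i'$ do not depend on $z_i$, and that $g_{ij}$ and $g'_{ij}$ depend on neither $z_i$ nor $z_j$.

By Lemma 3, $f_i$ and $g_{ij}$ have the same value and the same subgradient at $z_j$. The same holds for $f_j$ and $g_{ij}$ at $z_i$. With $\Delta\phi=\phi(z_j)-\phi(z_i)$, the equal values give

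$$u(z_j,\mu_n)-u(z_i,\mu_n)=\Delta f_i+\Delta f_j-\Delta g_{ij}.$$

For a convex $\phi$ we have $|\Delta\phi-(z_j-z_i)\phi'(z_i)|\le|z_j-z_i|\,|\Delta\phi'|$. Apply this to all three terms. Since $f_i'(z_i)=s(z_i,\mu_n)$ and $f_j'(z_i)=g_{ij}'(z_i)$, we get

$$|e_{ij}|\le|z_j-z_i|\,\big(|\Delta f_i'|+|\Delta f_j'|+|\Delta g_{ij}'|\big). \tag{4}$$

Next we bound the average increment of a monotone function. For a measure $\lambda$, let $Q(\lambda)$ be the supremum of its mass over closed intervals of length $2h$. If $\phi$ is nondecreasing with values in $[-C,C]$, then

$$\iint_{|z-z'|<h}|\phi(z)-\phi(z')|\,d\lambda(z)\,d\lambda'(z')\le2C\,Q(\lambda)\,Q(\lambda'). \tag{5}$$

To see this, write the integrand as $\int_{-C}^C|\mathbb 1_{\phi(z)>c}-\mathbb 1_{\phi(z')>c}|\,dc$. For each $c$, a pair contributes only if both its points lie within $h$ of the place where $\phi$ crosses $c$.

For the terms $\Delta f_i'$, condition on all reports other than $z_i$. Apply (5) with $\lambda$ the law of $z_i$ and $\lambda'=\frac1n\sum_{j\ne i}\delta_{z_j}$. Here $Q(\lambda)\le2Dh+o(1)$ and $E[Q(\lambda')]\le E[Q(\mu_n/n)]\le2Dh+o(1)$, uniformly in $i$. The terms $\Delta f_j'$ are symmetric. For $\Delta g_{ij}'$, condition on all reports other than $z_i$ and $z_j$, and apply (5) to the laws of these two.

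Each of the three terms in (4) thus contributes at most $h\cdot2C(2Dh)^2+o(1)$ to $E[\mathcal E_n(h)]$. □

### 5.3 Adding efficiency

In economies with a continuum of agents, efficiency together with the absence of envy leads, under regularity conditions, to competitive equilibrium from equal incomes [16, 9]. Step 3 below follows that classical idea. Lemma 5 is what allows us to apply it to finite mechanisms that may be discontinuous and need not be envy-free.

**THEOREM 2.** *For a robust and asymptotically efficient mechanism on a random market with limit $\rho$,*

$$\max_i\big|u(z_i,\mu_n)-W_{p(\rho)}(v(z_i))\big|\to0\quad\text{in probability.}$$

PROOF. Suppose instead that, along a subsequence, the maximum exceeds some $\epsilon>0$ with probability at least $\epsilon$. We extract a limit from these profiles, compute its derivative, and show that it is the consensus.

STEP 1:

By Lemma 5, there are a constant $C_1$ and integers $\ell_n\to\infty$ such that $E[\mathcal E_n(2^{-\ell})]\le C_12^{-3\ell}$ for $1\le\ell\le\ell_n$. By Markov's inequality and a union bound, for a large enough constant $K$,

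$$\mathcal E_n(2^{-\ell})\le K2^{-5\ell/2}\quad\text{for all }1\le\ell\le\ell_n \tag{6}$$

with probability at least $1-\epsilon/2$. We can therefore choose realizations with distinct reports for which (6) holds, $\mu_n/n\to\rho$, and the maximum exceeds $\epsilon$. Their waste tends to zero.

Extend $u(\cdot,\mu_n)$ to $[0,1]$, linearly between atoms and constantly beyond the extreme ones. Let $\gamma_n$ be the empirical distribution of the pairs $(z_i,x_i)$. By Lemma 4(c), along a further subsequence the functions converge uniformly to a Lipschitz function $U$, and $\gamma_n$ converges weakly to some $\gamma$. The first marginal of $\gamma$ is $\rho$, and

$$U(z)=v(z)\cdot x\quad\gamma\text{-almost surely},\qquad\int x\,d\gamma\le\mathbf 1. \tag{7}$$

STEP 2:

Let $h=2^{-\ell}$. The set $\{|z'-z|<h\}$ is open, so (6) passes to the limit by lower semicontinuity:

$$\int\frac1{h^2}\int_{|z'-z|<h}\big|U(z')-U(z)-(z'-z)(b-a)\cdot x\big|\,d\rho(z')\,d\gamma(z,x)\le K\sqrt h .$$

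At a point $z\in(0,1)$ where $U$ is differentiable, the inner integral divided by $h^2$ has lower limit at least $d\,|U'(z)-(b-a)\cdot x|$ as $h\to0$. Almost every $z$ is such a point. By Fatou's lemma,

$$U'(z)=(b-a)\cdot x\quad\gamma\text{-almost surely}. \tag{8}$$

STEP 3:

Take maximizers in (1) for the chosen profiles, and let $p$ be a limit point of them. As the waste vanishes, (7) gives

$$1=\int U(z)\min_\omega\frac{p_\omega}{v_\omega(z)}\,d\rho\ \le\ \int p\cdot x\,d\gamma\ \le\ 1. \tag{9}$$

The first equality forces $p$ to have full support. Put $W(z)=W_p(v(z))$. Equality in the middle of (9) means that, almost surely, $x$ is supported on outcomes with $v_\omega(z)/p_\omega=W(z)$.

The function $W$ is a maximum of finitely many affine functions. At an interior point where it is differentiable, each of those attaining the maximum has slope $W'(z)$. Thus $b_\omega-a_\omega=v_\omega(z)W'(z)/W(z)$ on the support of $x$. Together with (7) and (8), this yields $U'=UW'/W$ at $\rho$-almost every point, hence at Lebesgue-almost every point.

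The Lipschitz function $U/W$ is therefore constant, and by (9) the constant is 1. Now (7) and Lemma 1(b) give $p=p(\rho)$. So $u(\cdot,\mu_n)$ converges uniformly to $W_{p(\rho)}(v(\cdot))$, contrary to the choice of the realizations. □

### 5.4 Adding a large player

For a distribution $\nu$ on $[0,1]$ and $t\in(0,1)$, let

$$H_{\nu,t}(z)=W_{p((1-t)\nu+t\delta_z)}(v(z)).$$

This is the consensus return of a player who holds a share $t$ of the pot and faces a crowd $\nu$. Asymptotic efficiency says nothing directly about such a player. However, sybilproofness ties her payout to that of many small players with nearly the same belief.

**THEOREM 3.** *Let a mechanism be robust and asymptotically efficient. Let $\nu$ have a density bounded above and away from zero, and let $w_n$ be integers with $w_n/n\to t\in(0,1)$. Draw $n-w_n$ players with unit wagers independently from $\nu$, rounding as in Definition 4, and call their profile $\nu_n$. Then for every $z$,*

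$$u(z,\nu_n+w_n\delta_z)\to H_{\nu,t}(z)\quad\text{in probability.}$$

*Consequently, $H_{\nu,t}$ is convex for every distribution $\nu$ on $[0,1]$ and every $t\in(0,1)$.*

PROOF. Let $I\subseteq[0,1]$ be an interval of length $\eta$ containing $z$. Replace the large player by $w_n$ players with unit wagers and rounded independent uniform reports in $I$. This is a random market with limit $\rho_\eta=(1-t)\nu+t\,\mathrm{Unif}(I)$.

By Theorem 2, a new player with report $z_i$ expects $W_{p(\rho_\eta)}(v(z_i))$ per dollar, up to an error that vanishes in probability. For large $n$, the new reports and $z$ lie in an interval of length at most $2\eta$. By Lemma 4(b), her expected payout is then within a factor $e^{6L\eta}$ of $u(z,\nu_n+w_n\delta_z)$. Letting $\eta\to0$ and using Lemma 1(a) proves the convergence.

By Lemma 4(a), $z\mapsto u(z,\nu_n+w_n\delta_z)$ is convex for every realization of $\nu_n$, so its limit is convex. Any distribution on $[0,1]$ is a weak limit of distributions with densities as above. Lemma 1(a) therefore extends convexity to all $\nu$. □

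Weighted-score mechanisms are *monotonic* [10]: in particular, a player who expects a profit expects more if she raises her wager. This property cannot be kept.

**COROLLARY 2.** *On a domain with at least two beliefs, no robust and asymptotically efficient mechanism is monotonic.*

PROOF. Let $\nu$ be uniform and choose $z$ with $v(z)\ne p(\nu)$. Then $H_{\nu,t}(z)>1$ for small $t$, by Lemma 1(a).

For $t\ge1-1/L$, the crowd's optimal purchases at prices $v(z)$ do not exceed the supply of any security, and the large player is willing to buy the rest. By Lemma 1(b), these are the consensus prices and $H_{\nu,t}(z)=1$.

Apply Theorem 3 to both shares with the same crowd. With probability tending to one, the smaller wager earns an expected profit linear in the size of the crowd, while the larger earns a sublinear one. □

## 6. BEYOND BINARY QUESTIONS

### 6.1 The characterization

Theorem 3 reduces the existence of efficient mechanisms to a necessary condition on the consensus alone. This condition fails on every domain that is not binary.

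**LEMMA 6.** *If the ratios $b_\omega/a_\omega$ take at least three values, then $H_{\delta_1,t}$ is not convex for some $t\in(0,1)$.*

PROOF. Choose a value of the ratio that is neither the smallest nor the largest. Let $\Omega_-$, $\Omega_0$ and $\Omega_+$ be the outcomes whose ratio is below, equal to and above it. Put

$$\alpha(z)=v(z)(\Omega_-),\qquad\beta(z)=v(z)(\Omega_0),\qquad c=\frac{b(\Omega_+)}{b(\Omega_0)},$$

and define two affine functions of $z$,

$$F_1=\alpha+(1+c)\beta,\qquad F_2=\frac{\alpha+\beta}{t}.$$

Choose $t\in(0,1)$ so that they agree at $z=1/2$. The ratio $\alpha/\beta$ is strictly decreasing, so $F_1/F_2$ is not constant and the two slopes differ. It suffices to show that $H_{\delta_1,t}=\min(F_1,F_2)$ near $1/2$.

For $z<1$, the ratios $R_\omega=b_\omega/v_\omega(z)$ are ordered in the same way as $b_\omega/a_\omega$. Let $R_0=b(\Omega_0)/\beta$ be their value on $\Omega_0$, and let $R_+>R_0$ be their minimum on $\Omega_+$. For $w,w'>0$, consider the prices

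$$p_\omega=\frac{v_\omega(z)}{w}\ \text{ on }\Omega_-\cup\Omega_0,\qquad p_\omega=\frac{b_\omega}{w'}\ \text{ on }\Omega_+ .$$

Suppose that $R_0\le w'/w\le R_+$. Then every security in $\Omega_-\cup\Omega_0$ is optimal for the large player, with return $w$. Every security in $\Omega_+$ is optimal for the crowd, whose belief is $b$. Those in $\Omega_0$ are also optimal for the crowd when $w'/w=R_0$. We normalize the pot to 1 and distinguish two cases.

*Case $F_1\le F_2$.* Take $w=F_1$ and $w'=R_0w$. The prices sum to $(\alpha+\beta+c\beta)/F_1=1$. We have $t\le(\alpha+\beta)/F_1$ by assumption, and $t>\alpha/F_1$ near $z=1/2$. The large player can thus spend her budget $t$ on all of $\Omega_-$ and a fraction of $\Omega_0$. The crowd buys the remainder.

*Case $F_1\ge F_2$.* Take $w=F_2$ and $w'=b(\Omega_+)/(1-t)$. The large player buys $\Omega_-\cup\Omega_0$ at cost $t$, and the crowd buys $\Omega_+$ at cost $1-t$. Moreover,

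$$\frac{w'}{wR_0}=\frac{t\,c\,\beta}{(1-t)(\alpha+\beta)} .$$

This is at least 1 because $F_1\ge F_2$, and it equals 1 at $z=1/2$. Hence $R_0\le w'/w\le R_+$ near that point.

In both cases, Lemma 1(b) shows that these are the consensus prices. The large player's return is $w=\min(F_1,F_2)$. □

We can now state the main theorem.

**THEOREM 4.** *Let $\mathcal D$ be a convex set of full-support beliefs on a finite outcome space, containing at least two beliefs. The following are equivalent.*

1. *$\mathcal D$ is binary.*
2. *Some asymptotically efficient mechanism is budget-balanced, anonymous, strictly truthful, sybilproof and individually rational.*
3. *Some asymptotically efficient mechanism is subsidy-free, anonymous, truthful and sybilproof.*

*If $\mathcal D$ is not binary, there are $\epsilon_0>0$ and $n_0$, depending only on $\mathcal D$, such that every robust mechanism has $\Lambda_n\ge\epsilon_0$ for all $n\ge n_0$.*

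PROOF. Corollary 1 shows that the first statement implies the second, which clearly implies the third. It remains to prove the final claim.

Call two outcomes equivalent if the ratio of their probabilities is constant on $\mathcal D$. A domain that is not binary has three pairwise inequivalent outcomes. Fix $a\in\mathcal D$. For each of the three pairs, the equation $b_\omega a_{\omega'}=b_{\omega'}a_\omega$ defines a hyperplane that does not contain $\mathcal D$. Finitely many such hyperplanes cannot cover a convex set. So there is $b\in\mathcal D$ for which the ratios $b_\omega/a_\omega$ take at least three values.

If the claim were false, there would be $n_1<n_2<\cdots$ and robust mechanisms, the $j$th of which has $\Lambda_{n_j}<1/j$. Each property in the definition of robustness involves only profiles with a common pot. We may therefore form one robust mechanism that uses the $j$th mechanism when $M=n_j$ and refunds all wagers otherwise.

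This mechanism is asymptotically efficient along the subsequence $(n_j)$. Theorem 3, applied along that subsequence, makes every $H_{\nu,t}$ convex. This contradicts Lemma 6. □

The impossibility does not use individual rationality. It also covers randomized mechanisms, when the properties and the waste refer to expected payouts.

Sybilproofness cannot be dropped. With unit wagers, the Strong Demand Matching mechanism of [3] is truthful and subsidy-free, and gives each player at least a fraction $\min_\omega np_\omega/\lceil np_\omega\rceil$ of her consensus return, where $p$ is the consensus price vector. On a compact domain these prices are bounded away from zero by Lemma 1(a). Averaging over the names of the players then gives an anonymous mechanism with $\Lambda_n=O(1/n)$.

### 6.2 An explicit bound for three outcomes

The constant $\epsilon_0$ comes from a compactness argument. For guarantees made to each player, a direct argument gives an explicit one.

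**THEOREM 5.** *Let $\mathcal D$ consist of all full-support beliefs on three outcomes, and fix $n\geq1$. Suppose a robust mechanism gives every player at least $\theta$ times her consensus return, at every profile of $3n$ unit wagers with distinct reports. Then $\theta\le27/29$.*

PROOF. Let a crowd with belief $(\frac12,0,\frac12)$ hold one third of the pot, and let a large player hold the rest. Lemma 1(b) verifies the following table.

| Her belief | Consensus prices | She buys outcomes | Her return |
|---|---|---|---|
| $(1/5,\,4/5,\,0)$ | $(1/6,\,2/3,\,1/6)$ | 2 | $6/5$ |
| $(1/2,\,1/2,\,0)$ | $(1/3,\,1/3,\,1/3)$ | 1, 2 | $3/2$ |
| $(4/5,\,1/5,\,0)$ | $(8/15,\,2/15,\,1/3)$ | 1, 2 | $3/2$ |

Mix all four beliefs with the uniform distribution, giving it weight $\xi$. The second belief in the table remains the midpoint of the other two. Fix a crowd of $n$ players with distinct reports within $\eta$ of the crowd's belief. Let $f$ be the expected per-dollar payout of a truthful player who wagers $2n$ against this crowd. It is convex along the segment through the three beliefs.

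For each of the three beliefs, replace this player by $2n$ players with distinct reports on the segment, within $\eta$ of that belief. Let $W_i$ be the consensus returns and $p$ the consensus prices of the resulting market. Then $\sum_iu_i/W_i\le\sum_ip\cdot x_i\le3n$, and every term is at least $\theta$. The average of $u_i/W_i$ over the $2n$ new players therefore lies between $\theta$ and $(3-\theta)/2$.

Let $\eta\to0$ and then $\xi\to0$. By Lemmas 4(b) and 1(a), the ratio of $f$ to the return in the table lies between the same two bounds, up to vanishing errors. Convexity gives

$$\frac32\,\theta\le\frac{3-\theta}{2}\cdot\frac12\Big(\frac65+\frac32\Big),$$

that is, $\theta\le27/29$. □

## 7. CONCLUSION

We have identified the convex, full-support domains on which an anonymous, truthful, sybilproof and subsidy-free wagering mechanism can be asymptotically efficient. They are exactly the binary ones. There, the reduced parimutuel mechanism wastes at most the marginal wager, and Theorem 2 shows that every efficient alternative has the same limiting expected payouts on random markets. On all other domains, sybilproofness would give a large player her consensus return, and that return is not convex in her belief.

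Two limits of the model matter in practice. Wagers are fixed, and Corollary 2 shows that in every efficient robust mechanism a large player sometimes gains by wagering less. Also, sybilproofness does not prevent a player from spreading her wager over different reports.

Several questions remain open. What is the least waste that a robust mechanism can guarantee with $k$ outcomes, and does it tend to one as $k$ grows? Is the rate $1/n$ optimal for a binary question? How much efficiency survives when wagers, as well as reports, are chosen strategically?
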